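# $z$-Transportability of Arbitrary Causal Queries: An Intersection Theorem for Bounds and Its Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far the *intersection theorem* of Lee and Honavar extends. It states that a causal effect is $z$-transportable exactly when it is both generalized $z$-identifiable and transportable. We consider arbitrary functions of the counterfactual probabilities in the target domain, and measure their ambiguity by the worst-case width of their sharp bounds. Take a polynomial query of degree $m$ in a diagram with $r$ c-components of at most $k$ variables each. We prove that its width under $z$-transport is at most $r\,2^{12k^4m}$ times the sum of its widths in the two easier problems. This factor does not depend on how many values the variables take. For $k\ge3$, its linear growth in $r$ and exponential growth in $m$ are unavoidable. We also prove the exact intersection theorem for every analytic query in every diagram, and for every query whatsoever when $k\le2$. For $k=3$ it fails, even for an infinitely differentiable query.

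## 1 INTRODUCTION

An experiment can fall short of a scientific question by manipulating the wrong variables, or by studying the wrong population. In the language of causal diagrams (Pearl, 2000), the first difficulty leads to *$z$-identifiability* (Bareinboim and Pearl, 2012a) and the second to *transportability* (Pearl and Bareinboim, 2011; Bareinboim and Pearl, 2012b). *$z$-Transportability* (Lee and Honavar, 2013; Bareinboim and Pearl, 2013) combines them. The target domain is observed passively, and subsets of a set $\mathbf Z$ are manipulated in a source domain.

Lee and Honavar (2013, Theorem 3) showed that, for causal effects, the two difficulties do not interact. Suppose experiments on $\mathbf Z$ in the target would determine an effect, and so would unrestricted experiments in the source. Then experiments on $\mathbf Z$ in the source already determine it. Their proof uses the fact that an effect is computable only if each of its c-factors is. This fails for contrasts and ratios, whose unknown parts can cancel. It also says nothing about a query that is only nearly determined.

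We ask whether this intersection theorem is a property of causal effects or of the data. Let $w_g$, $w_t$ and $w_z$ be the worst-case widths of the sharp bounds on a query, given respectively target experiments on $\mathbf Z$, all source experiments, and source experiments on $\mathbf Z$. Our main result is that polynomial queries satisfy

$$\max(w_g,w_t)\;\le\;w_z\;\le\;r\,2^{12k^4m}\,(w_g+w_t).$$

Thus approximate formulas for the two easier problems guarantee an approximate transport formula, with a loss that does not grow as the variables are measured more finely. We then find the limits of the principle. It extends in exact form to analytic queries but not to smooth ones, and the inequality has no counterpart for the bounds at a particular data distribution.

Complete algorithms for transport from many domains are known for conditional effects (Lee et al., 2020) and counterfactual probabilities (Correa et al., 2021, 2022). They decide exact transportability of one conditional probability from the diagram alone. They do not cover combinations of probabilities, or identification that relies on monotonicity or on a treatment being binary. Our results cover these cases. Work on partial identification computes bounds from given data (Zhang et al., 2022; Jalaldoust et al., 2024) or selects experiments to narrow them (Maringgele and Etesami, 2026). We know of no earlier upper bound on $w_z$ in terms of $w_g$ and $w_t$.

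Section 2 fixes the setting. Section 3 develops a way of mixing mechanisms that respects a diagram. Section 4 proves the intersection theorems, and Section 5 shows that they are tight. Section 6 lists what remains open.

## 2 PRELIMINARIES

Let $G$ be an acyclic causal diagram on $\mathbf V$. Each variable $V$ has a finite range $\{0,\dots,n_V\}$ with $n_V\ge1$. A *model* has independent exogenous variables, one for each bidirected edge and one private to each variable. The *mechanism* of $V$ computes $V$ from its parents and the exogenous variables at $V$.

Fixing the exogenous values turns the mechanism into a *response function* $f_V$ of the parents (Balke and Pearl, 1994). The *law* of a model is the joint distribution of its response functions. Every interventional or counterfactual probability is a sum of entries of the law.

We permit two optional kinds of background knowledge. First, directed edges may be labelled increasing or decreasing. A response function is *allowed* if it is weakly monotone as the labels require. Second, some events may be required to have positive probability, each determined by the response functions in one c-component. Being a complier is an example.

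A model is *admissible* if it meets these requirements and $P(\mathbf v)>0$ for all $\mathbf v$. We assume that one exists. A model with allowed response functions is admissible whenever the support of its law contains that of an admissible model.

**Definition 1** (Query). A *query* is a real function $\varphi$ of admissible laws. It has *degree at most $m$* if it is the restriction of a polynomial of degree at most $m$. It is *analytic* if it extends to a real-analytic function on an open set containing all admissible laws.

The expectation of any function of potential outcomes has degree at most 1, and a covariance has degree at most 2. Log odds ratios and interventional entropies are analytic. So are probabilities of necessity and, when compliers are assumed to exist, local average treatment effects.

Write $\mathcal C(\mathbf T)$ for the c-components of the subgraph $G[\mathbf T]$. A set is *connected* if it forms one c-component. A *sink* of $\mathbf T$ is a member with no child in $\mathbf T$. The *c-factor* of $\mathbf T$ is

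$$Q[\mathbf T](\mathbf v)=P\big(f_V(\mathbf v_{pa(V)})=v_V\text{ for all }V\in\mathbf T\big)=P_{\mathbf v\setminus\mathbf t}(\mathbf t).$$

For every sink $V$ of $\mathbf T$ (Tian and Pearl, 2002),

$$Q[\mathbf T]=\prod_{C\in\mathcal C(\mathbf T)}Q[C],\qquad \sum_{v_V}Q[\mathbf T]=Q[\mathbf T\setminus\{V\}].\tag{1}$$

In an admissible model, $Q[\mathbf T]$ also determines each $Q[C]$ with $C\in\mathcal C(\mathbf T)$. Indeed, in a topological order, $Q[C]$ is the product over $V\in C$ of $Q[\mathbf T_{\le V}]/Q[\mathbf T_{<V}]$. By (1), assembling the c-components of $G$ from different admissible models gives an admissible model.

**Definition 2** (Closed Family). A family $\mathcal A$ of connected sets is *closed* if $\mathcal C(C\setminus\{V\})\subseteq\mathcal A$ whenever $C\in\mathcal A$ and $V$ is a sink of $C$. Two models *agree on* $\mathcal A$ if they have the same $Q[C]$ for all $C\in\mathcal A$. We write $w_{\mathcal A}(\varphi)$ for the supremum of $|\varphi(M)-\varphi(M')|$ over admissible models that agree on $\mathcal A$.

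Unions and intersections of closed families are closed. Let $\langle\mathbf T\rangle$ be the least closed family containing $\mathcal C(\mathbf T)$. Two admissible models share $Q[\mathbf T]$ exactly when they agree on $\langle\mathbf T\rangle$.

A *selection diagram* marks a set $\mathbf S\subseteq\mathbf V$, the variables to which selection variables point. An admissible source $M$ and target $M^*$ form a *compatible pair* if they differ only in the mechanisms of $\mathbf S$ and in the distributions of exogenous variables that enter only those mechanisms. We write $I_{\mathbf Z}$ for the source distributions under interventions on subsets of $\mathbf Z$, and $I^*_{\mathbf Z}$ for their target counterparts.

## 3 MIXTURES OF MECHANISMS

A mixture of two models is usually not a model on $G$, because the coin that chooses between them confounds all variables. This section provides a substitute. Fix a union $\mathbf K$ of c-components of $G$, with $k$ variables, and fix the mechanisms outside it. All sets in this section are subsets of $\mathbf K$, and $\|\cdot\|$ is the $\ell_1$ norm.

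For an edge $V\to W$, let $a_{VW}=0$ if the edge is labelled decreasing, and $a_{VW}=n_V$ otherwise. Its *mask* sends a mechanism $g$ of $W$ to $g\cdot1[V=a_{VW}]$. Masks preserve all the monotonicity requirements.

**Definition 3** (Repertoire). Fix exogenous variables for $\mathbf K$ and their distributions. A *repertoire* gives each $V\in\mathbf K$ a finite set $\Omega_V$ of mechanisms with allowed response functions. This set must contain the constants $0$ and $n_V$ and be closed under the masks of edges from $\mathbf K$ into $V$.

Put $\Omega_{\mathbf T}=\prod_{V\in\mathbf T}\Omega_V$. Each $\omega\in\Omega_{\mathbf K}$ is a model, with a law $\mu_\omega$ and c-factors $Q_\omega[\mathbf T]$ that depend only on $\omega_{\mathbf T}$. For signed measures $\nu$ on $\Omega_{\mathbf K}$ and $\sigma$ on $\Omega_{\mathbf T}$, define

$$\mu(\nu)=\sum_\omega\nu(\omega)\mu_\omega,\qquad q_{\mathbf T}(\sigma)=\sum_\omega\sigma(\omega)Q_\omega[\mathbf T].$$

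Call $\nu$ *factorizing* if it has total mass one and its marginals satisfy $\nu_{\mathbf T}=\bigotimes_{C\in\mathcal C(\mathbf T)}\nu_C$ for all $\mathbf T$. The functions $q_{\mathbf T}(\nu_{\mathbf T})$ then satisfy (1).

Let $\theta_C(\sigma)$ be the restriction of $q_C(\sigma)$ to assignments in which no sink of $C$ equals 0. Evans and Richardson (2019) use parameters of this form for the observational distribution.

**Lemma 1.** *Let $\mathcal A$ be closed and let $\nu,\nu'$ be factorizing. If $\theta_C(\nu_C)=\theta_C(\nu'_C)$ for all $C\in\mathcal A$, then $q_C(\nu_C)=q_C(\nu'_C)$ for all $C\in\mathcal A$.*

*Proof.* Use induction on $|C|$. By (1) and the induction hypothesis, $q_C(\nu_C)-q_C(\nu'_C)$ sums to zero over each sink. It vanishes where no sink is 0. Induction on the number of sinks equal to 0 shows that it vanishes everywhere. □

A signed measure on $\Omega_C$ is *centered at* $V$ if summing out $\omega_V$ gives zero. Let $H_C$ be the space of those centered at every $V\in C$, and let $\rho$ be the uniform distribution on $\Omega_{\mathbf K}$. Given $\tau_C\in H_C$ for every connected $C$, put

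$$\nu(\tau)=\sum_{\mathcal P}\Big(\bigotimes_{C\in\mathcal P}\tau_C\Big)\otimes\rho_{\mathbf K\setminus\bigcup\mathcal P},\tag{2}$$

where $\mathcal P$ ranges over collections of disjoint connected sets, including the empty collection. The marginal on $\mathbf T$ is given by the same formula with $\mathbf T$ in place of $\mathbf K$. Hence $\nu(\tau)$ is factorizing, and

$$\nu(\tau)_C=\tau_C+\ell_C(\tau),\tag{3}$$

where $\ell_C$ involves only the $\tau_{C'}$ with $C'\subsetneq C$.

Part (i) below is a form of the parametrization of Drton and Richardson (2008). Part (ii) is an explicit version, for bidirected graphs, of the full-dimension theorem of Evans (2018). Its use of parities on a spanning tree recalls the hedge construction of Shpitser and Pearl (2006).

**Lemma 2.** *(i) Every factorizing $\nu$ equals $\nu(\tau)$ for exactly one $\tau$.*

*(ii) Let $N>\max_V|\Omega_V|$ be an integer. If $\|\tau_C\|\le N^{-k(k+1)}$ for all $C$, then $\nu(\tau)$ is strictly positive and $\mu(\nu(\tau))$ is the law of a model on $G$.*

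*Proof.* (i) Equation (3) forces $\tau_C=\nu_C-\ell_C(\tau)$. By induction and factorization, $\nu_C$ and $\ell_C(\tau)$ have the same proper marginals. So $\tau_C\in H_C$.

(ii) Since $\tau_C$ is centered, $\tau_C=\sum_{\omega\in\Omega_C}\tau_C(\omega)\bigotimes_{V\in C}(\delta_{\omega_V}-\rho_V)$. For each pair $(C,\omega)$, write $\tau_C(\omega)=\prod_{V\in C}c_V^{C,\omega}$ with factors of equal absolute value. Place fresh independent fair signs on the edges of a bidirected spanning tree of $C$, and let $s_V^{C,\omega}$ be the product of those at $V$. Using private randomness, let $V$ draw its mechanism from

$$\rho_V+\sum_{(C,\omega):\,V\in C}c_V^{C,\omega}\,s_V^{C,\omega}\,(\delta_{\omega_V}-\rho_V).$$

There are at most $N^k$ pairs, and each coefficient has absolute value at most $N^{-(k+1)}$. So this is a strictly positive distribution, and we have defined a model on $G$.

Expand the product of these distributions over $V$ and average over the signs. Suppose a term uses $(C,\omega)$ at some but not all members of $C$. Then some sign occurs exactly once, and the term averages to zero. The remaining terms sum to (2). □

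The next lemma is the key step. It shows that $\theta_C$ can be adjusted without disturbing any proper marginal, at a cost that does not depend on the ranges.

**Lemma 3** (Centering). *For each connected $C$ there is a linear projection $\Lambda_C$ from the signed measures on $\Omega_C$ onto $H_C$ with $\theta_C\Lambda_C=\theta_C$ and $\|\Lambda_C\|\le4^{|C|}$.*

*Proof.* Fix $V\in C$, and let $F_a$ be the push-forward that replaces $\omega_V$ by the constant $a$. If $V$ is a sink of $C$, put $E_V=F_0$. Otherwise choose a child $W\in C$, let $a=a_{VW}$ and $b=n_V-a$, and let $J$ be the push-forward that applies the mask of $V\to W$ to $\omega_W$. Put

$$E_V=F_a(1-J)+F_bJ .$$

In both cases, $\sigma$ and $E_V\sigma$ coincide after $\omega_V$ is summed out. So $(1-E_V)\sigma$ is centered at $V$. If $\sigma$ is already centered at $V$, then $E_V\sigma=0$. Push-forwards of single coordinates preserve centering at every variable, and $\|1-E_V\|\le4$.

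If $V$ is a sink, then $\theta_CE_V=0$, because the constant 0 never returns a nonzero value. If $V$ is not a sink and $\sigma$ is centered at $W$, we claim that $q_C(E_V\sigma)(\mathbf v)=0$ for all $\mathbf v$.

- The term $F_a(1-J)\sigma$ can contribute only when $v_V=a$. There the mask has no effect, so its two parts cancel.
- The term $F_bJ\sigma$ can contribute only when $v_V=b$. There every masked mechanism of $W$ returns 0, so the sum over $\omega_W$ vanishes by centering.

Let $\Lambda_C$ apply all the operators $1-E_V$, children before parents. □

## 4 $z$-TRANSPORTABILITY OF QUERIES

**Definition 4** (Width). The *width* of $\varphi$ given certain data is the supremum of $|\varphi(M_1^*)-\varphi(M_2^*)|$ over two compatible pairs that yield the same data. We write

- $w_g$ for the data $P^*,I^*_{\mathbf Z}$;
- $w_t$ for the data $P^*,P,I_{\mathbf V}$;
- $w_z$ for the data $P^*,P,I_{\mathbf Z}$.

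The query is *gzID*, *TR* or *zTR* if the respective width is zero.

For causal effects, these are generalized $z$-identifiability, transportability and $z$-transportability. Half the width is the smallest worst-case error of any formula in the data. Define the closed families

$$\mathcal Z=\bigcup_{\mathbf Z'\subseteq\mathbf Z}\langle\mathbf V\setminus\mathbf Z'\rangle,\qquad \mathcal T=\langle\mathbf V\rangle\cup\{C\text{ connected}:C\cap\mathbf S=\emptyset\}.$$

**Lemma 4** (Necessity). *Every query satisfies $w_g=w_{\mathcal Z}$, $w_t=w_{\mathcal T}$, and $\max(w_g,w_t)\le w_z\le w_{\mathcal Z\cap\mathcal T}$.*

*Proof.* The data $P^*,I^*_{\mathbf Z}$ are the c-factors $Q^*[\mathbf V\setminus\mathbf Z']$, so $w_g=w_{\mathcal Z}$. In a compatible pair, $Q[C]=Q^*[C]$ whenever $C\cap\mathbf S=\emptyset$. This gives $w_t\le w_{\mathcal T}$ and $w_z\le w_{\mathcal Z\cap\mathcal T}$.

Now let two targets agree on $\mathcal T$. Form their sources by giving each variable of $\mathbf S$ an independent, uniformly random allowed response function. Each source c-factor $Q[\mathbf T]$ is then a fixed function times $Q^*[\mathbf T\setminus\mathbf S]$. So the two pairs have the same $P^*,P,I_{\mathbf V}$, and $w_t\ge w_{\mathcal T}$.

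Finally, $w_t\le w_z$ because $I_{\mathbf V}$ contains $I_{\mathbf Z}$, and $w_g\le w_z$ by taking each source equal to its target. □

### 4.1 POLYNOMIAL QUERIES

Given $M$ and $M'$ that agree on $\mathcal A\cap\mathcal B$, we would like a hybrid model that agrees with $M$ on $\mathcal A$ and with $M'$ on $\mathcal B$. Section 5 shows that none need exist. We therefore move both models along polynomial curves to a region where hybrids do exist, and extrapolate back. We use Chebyshev's extremal inequality (Rivlin, 1974): a polynomial $g$ of degree at most $n$ satisfies

$$|g(1)|\le(4/\varepsilon)^n\max_{0\le t\le\varepsilon}|g(t)|\qquad(0<\varepsilon\le1).\tag{4}$$

**Lemma 5** (Sufficiency). *Let $G$ have $r$ c-components, each with at most $k$ variables. For closed families $\mathcal A,\mathcal B$ and any query of degree at most $m$,*

$$w_{\mathcal A\cap\mathcal B}\le r\,2^{12k^4m}\,(w_{\mathcal A}+w_{\mathcal B}).$$

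*Proof.* Let admissible $M,M'$ agree on $\mathcal A\cap\mathcal B$. Change $M$ into $M'$ one c-component at a time. The intermediate models are admissible and agree on $\mathcal A\cap\mathcal B$. So it suffices to prove the bound without the factor $r$ when the models differ in one c-component $\mathbf K$. We may take $k=|\mathbf K|$.

*The repertoire.* Take independent copies of the exogenous variables of $M$ and of $M'$. Let $\Omega_V$ be generated under masks by four mechanisms: those of $V$ in $M$ and in $M'$, and the two constants. Masks commute and are idempotent, so $|\Omega_V|\le4\cdot2^{k-1}$, whatever the ranges. Let $\omega,\omega'\in\Omega_{\mathbf K}$ select the mechanisms of $M$ and $M'$.

*Three curves.* Given any signed measures $\sigma_C$ on $\Omega_C$, one for each connected $C$, define recursively

$$\tau_C=\Lambda_C\big(\sigma_C-\ell_C(\tau)\big).\tag{5}$$

By (3) and Lemma 3, $\theta_C(\nu(\tau)_C)=\theta_C(\sigma_C)$. Apply this to

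$$\sigma_C=(1-t)\rho_C+t\delta_{\omega_C},\qquad \sigma'_C=(1-t)\rho_C+t\delta_{\omega'_C},\qquad \sigma''_C=\begin{cases}\sigma_C&C\in\mathcal A\\ \sigma'_C&C\notin\mathcal A,\end{cases}$$

and call the resulting factorizing measures $\nu_t,\nu'_t,\nu''_t$.

By induction, $\tau_C$ is a polynomial in $t$ of degree at most $|C|$. So the three curves have degree at most $k$. The point mass $\delta_\omega$ is factorizing and $\Lambda_C$ fixes $H_C$, so at $t=1$ the recursion (5) returns the parameters of $\delta_\omega$ given by Lemma 2(i). Thus $\nu_1=\delta_\omega$, and likewise $\nu'_1=\delta_{\omega'}$.

For $C\in\mathcal A$, we have $\theta_C(\sigma''_C)=\theta_C(\sigma_C)$. For $C\in\mathcal B$, we have $\theta_C(\sigma''_C)=\theta_C(\sigma'_C)$. The latter holds by definition if $C\notin\mathcal A$, and otherwise because $Q_\omega[C]=Q_{\omega'}[C]$. By Lemma 1, $\nu''_t$ has the c-factors of $\nu_t$ on $\mathcal A$ and those of $\nu'_t$ on $\mathcal B$.

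*Small $t$ gives models.* Let $0\le t\le\varepsilon=2^{-10k^3}$, and put $x_j=t(8k+8)^{kj}$. Then $x_k\le t\,2^{4k^3}\le2^{-6k^3}$. We claim that $\|\tau_C\|\le x_{|C|}$ on each curve.

The measure $\sigma_C-\rho_C$ has norm at most $2t$. The measure $\ell_C(\tau)-\rho_C$ is a sum of at most $(k+1)^k$ products, each of norm at most $x_{|C|-1}$ by induction. Hence

$$\|\tau_C\|\le4^k\big(2t+(k+1)^kx_{|C|-1}\big)\le(8k+8)^kx_{|C|-1}=x_{|C|}.$$

With $N=2^{k+2}$ we have $2^{-6k^3}\le N^{-k(k+1)}$, so Lemma 2(ii) applies. It makes $\mu(\nu_t)$, $\mu(\nu'_t)$ and $\mu(\nu''_t)$ laws of models. These models are admissible, because each gives positive weight to $\omega$.

*Extrapolation.* Extend $\varphi$ as a polynomial and put $g(t)=\varphi(\mu(\nu_t))-\varphi(\mu(\nu'_t))$, which has degree at most $km$. Comparing both terms with $\varphi(\mu(\nu''_t))$ gives $|g|\le w_{\mathcal A}+w_{\mathcal B}$ on $[0,\varepsilon]$. Since $g(1)=\varphi(M)-\varphi(M')$ and $(4/\varepsilon)^{km}\le2^{12k^4m}$, inequality (4) finishes the proof. □

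Lemmas 4 and 5 give the main theorem.

**Theorem 1** (Intersection Theorem for Bounds). *Let $G$ have $r$ c-components, each with at most $k$ variables. For all finite ranges, all $\mathbf Z$ and $\mathbf S$, and every query of degree at most $m$,*

$$\max(w_g,w_t)\le w_z\le r\,2^{12k^4m}\,(w_g+w_t).$$

### 4.2 ANALYTIC AND ARBITRARY QUERIES

Now take $\mathbf K=\mathbf V$, and let $\Omega_V$ consist of all allowed response functions. Then $\mu(\nu)=\nu$, and every admissible law is factorizing.

By Lemma 3, $\theta_C$ maps $H_C$ onto its whole image $\Theta_C$. Choose a linear map $\kappa_C$ such that $(\theta_C,\kappa_C)$ is an isomorphism from $H_C$ onto some $\Theta_C\times\mathbb R^{d_C}$. Give $\nu=\nu(\tau)$ the *coordinates* $\theta_C(\nu_C)$ and $\kappa_C(\tau_C)$. By (3), these can be solved for $\tau$ in order of increasing $|C|$. So they identify the factorizing measures with a vector space, polynomially in both directions. By Lemma 1, agreement on a closed family means equality of the corresponding $\theta$-coordinates.

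Call an admissible law *regular* if it is interior to the set of admissible laws in these coordinates. By Lemma 2(ii), $\rho$ is regular. The distributions of finitely valued outputs of a network of independent sources form a semialgebraic set (Rosset et al., 2018). Hence the admissible laws form a semialgebraic set, and the irregular ones have Lebesgue measure zero.

**Theorem 2** (Exact Intersection Theorem). *Let $\varphi$ be gzID and TR.*

1. *If $\varphi$ is analytic, it is zTR.*
2. *If every c-component has at most two variables, $\varphi$ is zTR. In such diagrams every query satisfies $w_z\le w_g+w_t$.*
3. *In general, the data $P^*,P,I_{\mathbf Z}$ leave only finitely many values of $\varphi$ among regular target laws.*

*Proof.* Consider a coordinate box of admissible laws, and two laws in it that agree on $\mathcal Z\cap\mathcal T$. Take the $\theta$-coordinates of $\mathcal Z$ from the first and all other coordinates from the second. This hybrid lies in the box. It agrees with the first law on $\mathcal Z$ and with the second on $\mathcal T$. So $\varphi$ has the same value at both laws.

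(3) It follows that $\varphi$ is locally constant on the set of regular laws with given c-factors on $\mathcal Z\cap\mathcal T$. That set is semialgebraic, so it has finitely many connected components (Bochnak et al., 1998).

(1) In coordinates, the pairs of factorizing measures that agree on $\mathcal Z\cap\mathcal T$ form a linear space. The function $\varphi(\nu)-\varphi(\nu')$ is analytic on an open subset that contains all admissible pairs, and it vanishes near $(\rho,\rho)$. By the identity theorem, it suffices to join each admissible pair in this space to $(\rho,\rho)$ through such pairs.

Treat the variables in reverse topological order. At the stage of $V$, all later variables already have independent uniform allowed response functions. In both models, let $V$ switch to such a function when a private coin shows heads, and raise the probability of heads from 0 to 1. Supports never become smaller than the original ones, so the models stay admissible.

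During this stage, $Q[C]$ is a fixed linear function of the original $Q[C_{\le V}]$ and $Q[C_{<V}]$. Both are marginals of the original $Q[C]$. So agreement is preserved, and the last stage ends at $(\rho,\rho)$.

(2) In a c-component with at most two variables, at most one connected set lies outside $\langle\mathbf V\rangle$. So within each c-component, one of $\mathcal Z$ and $\mathcal T$ contains the other. Let $M,M'$ agree on $\mathcal Z\cap\mathcal T$. Use $M'$ in the c-components where $\mathcal Z\subseteq\mathcal T$, and $M$ elsewhere. The result agrees with $M$ on $\mathcal Z$ and with $M'$ on $\mathcal T$. Apply Lemma 4. □

For an analytic query that is transportable at all, the sufficient controllable sets $\mathbf Z$ therefore do not depend on $\mathbf S$. Experiments can be planned before the differences between the domains are known.

## 5 LIMITS OF THE INTERSECTION THEOREM

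### 5.1 AN EXAMPLE

Let $D_0$ be the selection diagram with edges

$$R\to Z,\qquad X\to Z\to Y,\qquad Z\leftrightarrow X\leftrightarrow Y,$$

with $\mathbf Z=\{Z\}$, $\mathbf S=\{Y\}$ and no background knowledge. The variables $R,X,Y$ are bits, and $Z=(Z_1,Z_2)$ is a pair of bits. Two independent confounders meeting at one variable are a known source of nonconvexity (Lauand et al., 2023). We use them to split the models that fit the data into two separate groups.

Fix $0<p<1/2$. Under the distribution $P_0$, the bits $R$, $Y$ and $X\oplus Y$ are independent and equal 1 with probabilities $1/2$, $p$ and $1-p$, and $Z=(X,Y\oplus R)$. For a model with observational distribution $P$, let $d=\|P-P_0\|_2$ and

$$a=P_{Z=(0,0)}(Y=1),\qquad b=P_{X=0,R=0}(Z_2=0),\qquad e=P_{X=0}(Y=1).$$

The query $a$ is gzID. The query $b$ is TR, because it is read from $Q[\{Z\}]$ and $Z\notin\mathbf S$.

**Lemma 6.** *There is a constant $L=L(p)$ such that, in every admissible model, some $c\in\{p,1-p\}$ is within $Ld$ of all three of $a$, $b$ and $e$.*

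*Proof.* By enlarging $L$, we may assume that $d$ is small. Constants in $O(\cdot)$ depend only on $p$.

For $x\in\{0,1\}$, put $\alpha_x=s$ if $f_Z(x,i)=(x,s\oplus i)$ for both values $i$ of $R$. Put $\beta_x=s$ if $f_Y(x,0)=f_Y(x,1)=s$. If there is no such $s$, the entry is undefined. The pairs $\alpha=(\alpha_0,\alpha_1)$ and $\beta=(\beta_0,\beta_1)$ are independent, because $Z$ and $Y$ share no confounder.

Call $(f_X,f_Z,f_Y)$ *good* if it produces $Z=(X,Y\oplus R)$ under both values of $R$. Since $R$ is independent of this triple and nearly uniform, the triple is good with probability $1-O(d)$. For a good triple, the values $z_i$ of $Z_2$ under $R=i$ satisfy $f_Y(X,z_i)=z_i\oplus i$. This forces $z_0\ne z_1$, and hence

$$\alpha_X=\beta_X=Y.\tag{6}$$

Two consequences follow. First, with probability $1-O(d)$ the pairs *match*, meaning that $\alpha_x$ and $\beta_x$ are defined and equal for some $x$. Second, each event $\alpha_x=s$ and each event $\beta_x=s$ has probability at least $\gamma=p^2/2$.

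A value of $\alpha$ with an undefined entry fails to match $\beta$ with probability at least $\gamma$. Such values therefore have total probability $O(d)$, and the same holds for $\beta$. So each side of the square $\{0,1\}^2$ contains a corner that $\alpha$ takes with probability at least $\gamma/4$. A set of corners meeting all four sides contains two opposite corners. Let $j$ be their common parity.

Opposite corners do not match, so independence shows that $\beta$ has parity $j$ with probability $O(d)$. The two opposite corners obtained in the same way for $\beta$ must therefore have parity $1-j$. It follows that $\alpha$ has parity $1-j$ with probability $O(d)$.

Thus, with probability $1-O(d)$, all entries are defined and (6) reads

$$Y=\alpha_0\oplus jX=\beta_0\oplus(1-j)X.$$

Up to $O(d)$, both $a$ and $e$ equal $P(\beta_0=1)$, and $b$ equals $P(\alpha_0=0)$. By the definition of $P_0$, all three are $1-p+O(d)$ if $j=0$, and $p+O(d)$ if $j=1$. □

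**Lemma 7.** *For $0<\varepsilon<1$ there are two compatible pairs with regular targets $M_0^\varepsilon,M_1^\varepsilon$ and the same data $P^*,P,I_{\mathbf Z}$. As $\varepsilon\to0$, $d$ tends to 0, while $a$ tends to $1-p$ in $M_0^\varepsilon$ and to $p$ in $M_1^\varepsilon$.*

*Proof.* For $j\in\{0,1\}$, place a bit $\xi$ on $Z\leftrightarrow X$ and a bit $\zeta$ on $X\leftrightarrow Y$, with $P(\xi=j)=1-p$ and $P(\zeta=j)=p$. Let $R$ be uniform and set

$$X=\xi\oplus\zeta,\qquad Z=(X,\ \xi\oplus jX\oplus R),\qquad Y=\zeta\oplus(1-j)Z_1.$$

Both models produce $P_0$, and $a=P(\zeta=1)$ has the stated value. Perturb them as follows, choosing between the first two alternatives and no change by a random variable on $Z\leftrightarrow X$.

- With probability $2p\varepsilon$, draw $X$ and $f_Z$ independently and uniformly.
- With probability $(1-2p)\varepsilon$, set $X=\zeta\oplus j\oplus u$ and $Z=(X\oplus u,u')$, where $u,u'$ are fresh fair bits on $Z\leftrightarrow X$.
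- In all cases, flip each entry of $f_Y$ independently with probability $\varepsilon$.

Condition on the event that one of the first two alternatives occurs. Then $(R,X,Z_2)$ is uniform and independent of $(Z_1,\zeta)$. Also $Z_1\oplus\zeta$ is independent of $\zeta$ and equals $j$ with probability $1-p$, just as $\xi$ does. So before the flips, $(Z_1,Y)$ is distributed as under $P_0$, for either $j$. The flips add independent noise to the observed $Y$. Hence both targets have the same $P^*$.

Both laws have full support. In this diagram, every positive factorizing measure is a law: put $f_Z$ and $f_Y$ on the two bidirected edges and draw $f_X$ given both. So the two laws are regular.

For the sources, give $Y$ an independent uniform response function. Their observational distribution is $P^*(R,X,Z)/2$, and their distribution under $do(Z)$ is $P^*(R,X)/2$. Neither depends on $j$. □

### 5.2 TIGHTNESS

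**Theorem 3** (Failure for Three Confounded Variables). *The following hold in $D_0$.*

1. *Some infinitely differentiable function of the interventional probabilities is gzID and TR but not zTR, even among regular laws.*
2. *For each $0<\delta<1$ there is a compatible pair with the following property. Each of the data sets $(P^*,I^*_{\mathbf Z})$ and $(P^*,P,I_{\mathbf V})$ confines the causal effect $P^*_{X=0}(Y=1)$ to an interval shorter than $\delta$. The data $(P^*,P,I_{\mathbf Z})$ permit values below $\delta/2$ and above $1-\delta/2$, and none between.*

*Proof.* (1) Take $p=1/4$. Let $\chi$ be a smooth function of $P^*$ that equals 1 near $P_0$ and vanishes when $Ld\ge1/8$. Let $h$ be smooth, equal to 0 on $[0,3/8]$ and to 1 on $[5/8,1]$. By Lemma 6, $\chi h(a)=\chi h(b)$ in every admissible model. The left side is gzID and the right side is TR. For small $\varepsilon$, this query equals 1 at $M_0^\varepsilon$ and 0 at $M_1^\varepsilon$.

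(2) Take $p=\delta/4$, and take $\varepsilon$ in Lemma 7 so small that $Ld<\delta/4$ and the two targets have different values of $c$. The intervals of radius $Ld$ around $p$ and $1-p$ are disjoint. By Lemma 6, $e$ lies in one of them, and either $a$ or $b$ tells which. By Lemma 7, the data $(P^*,P,I_{\mathbf Z})$ permit both. □

By part 1, Theorem 2 becomes false if "analytic" is replaced by "smooth", "two" by "three", or "finitely many" by "one". By part 2, Theorem 1 needs the worst case over the data.

**Theorem 4** (Lower Bound). *There is an absolute constant $c_0$ such that, for all $r,m\ge1$, the disjoint union of $r$ copies of $D_0$ has a query of degree at most $c_0m$ with*

$$w_g=0,\qquad w_t\le2^{-m},\qquad w_z\ge r.$$

*Proof.* Take $p=1/4$, and define

$$h(x)=\frac1I\int_{1/4}^x\big[(t-\tfrac14)(\tfrac34-t)\big]^m\,dt,$$

with $I$ chosen so that $h(3/4)=1$. Restricting the integral to $[3/8,5/8]$ gives $I\ge\frac14(3/64)^m\ge22^{-(m+1)}$. Therefore

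$$|h(x)-h(c)|\le(22|x-c|)^{m+1}\qquad\text{for }x\in[0,1],\ c\in\{\tfrac14,\tfrac34\}.\tag{7}$$

Fix an integer $\lambda\ge(176L)^2$. Indexing the copies by $l$, let

$$\varphi=\prod_{l=1}^r\big(1-d_l^2/2\big)^{\lambda m}\cdot\sum_{l=1}^rh(a_l).$$

Its degree in the law of each copy is at most $(2\lambda+3)m$. A product of probabilities, one from each copy, is a single probability under the joint law. So the same bound holds for the degree of $\varphi$ as a query.

The query is a function of $P^*$ and the $a_l$, so $w_g=0$. Using $M_0^\varepsilon$ in every copy, then $M_1^\varepsilon$ in every copy, and letting $\varepsilon\to0$ gives $w_z\ge r$.

Two targets with the same data $P^*,P,I_{\mathbf V}$ have the same $d_l$ and $b_l$. Their two values of $a_l$ lie within $4Ld_l$ of a common $c\in\{1/4,3/4\}$. This follows from Lemma 6 if $Ld_l<1/4$, and is trivial otherwise. Put $\Delta^2=\sum_ld_l^2$. By (7), their values of $\varphi$ differ by at most

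$$2e^{-\lambda m\Delta^2/2}\sum_l(88Ld_l)^{m+1}\le2\big(88L\,\Delta e^{-\lambda\Delta^2/4}\big)^{m+1}\le2\big(88L/\sqrt\lambda\big)^{m+1}\le2^{-m}.\qquad\square$$

This diagram has $2r$ c-components, each with at most three variables. So for fixed $k\ge3$, $r\ge2$ and large $m$, the best possible factor in Theorem 1 is $r\,2^{\Theta(m)}$.

## 6 SUMMARY AND DISCUSSION

We have shown that the intersection theorem of Lee and Honavar holds far beyond causal effects. It holds exactly for all analytic counterfactual queries, with or without monotonicity. For polynomial queries it also holds approximately, with a factor that is independent of the ranges and has the right dependence on the degree and on the number of c-components. It is nevertheless not a property of the data alone. With three confounded variables, the models that fit the data can fall into two groups that each easier problem separates and $z$-transport does not.

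Three questions remain open. We have no lower bound that grows with $k$, and the exponent $k^4$ is unlikely to be optimal. The proof of Theorem 2(2) works for all queries whenever $\mathcal Z$ and $\mathcal T$ are nested within each c-component, but we do not have a necessary and sufficient graphical condition. Finally, the uniformity of Theorem 1 over finite ranges suggests a version for continuous variables, which we have not proved.
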